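\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{dfn}[thm]{Definition}

\newcommand\esp{\mathsf{ESP}}
\newcommand\dkt{\mathsf{DKT}}
\newcommand\mdl{\mathsf{MDL}}
\newcommand\cS{\mathcal S}
\newcommand\eps{\varepsilon}
\newcommand\dd{\,\mathrm d}
\newcommand\Rvar{R^{\mathrm{var}}}
\newcommand\block[1]{\smallskip\par\noindent\textsl{#1}}

\title{On the Worst-Case Redundancy of Exponential Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
Exponential smoothing is a standard way to estimate letter probabilities in data compression.
For bit sequences of length $n$, Mattern bounded its redundancy against a piecewise stationary model with $s$ segments by $O(s\sqrt n)$.
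We determine the best possible bound, with its constant, for every alphabet size $N$.
If $s\geq2$ and $Ns=o(n)$, the least worst-case redundancy over all smoothing rate sequences is $(1+o(1))\frac{2\pi}{\sqrt6}\sqrt{(N-1)(s-1)n}$ nats.
Mixing in a small share of the uniform distribution gives at most $\frac{\pi}{\sqrt3}\sqrt{(N-1)sn}$.
We also treat competitors of total variation $V$.
The sharp price of a unit of variation, relative to the memory length of the estimator, is $\pi^2/6$ for two letters and $e$ for more than two.
The resulting bound $\sqrt{2e(N-1)(V+2)n}$ has no logarithmic factor.
For $V\geq1$ and $NV=o(n)$ it is within a constant factor of what any model can achieve, regardless of running time.

\section{Introduction}

\paragraph{Background.}
A statistical compressor passes one distribution per letter to an arithmetic coder, and a letter of predicted probability $p$ costs about $\ln(1/p)$ nats.
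Compressors such as PAQ keep an estimator for each of a large number of contexts.
On an alphabet of size $N$ such an estimator should need only $O(N)$ words and $O(N)$ operations per letter, and it should follow changes in the statistics.
Exponential smoothing is the simplest method of this kind: after each letter, the estimate moves a prescribed fraction of the way towards that letter.

We judge an estimator by its redundancy, the excess of its code length over that of a competitor chosen in hindsight.
A Piecewise Stationary Model (PWS) is a competitor that cuts the $n$ letters into $s$ segments and uses one distribution on each.
A finer measure of a competitor is its variation $V$, the total probability mass that it moves.

\paragraph{Previous Work.}
Relative frequencies have redundancy $O(s\sqrt{n\log n})$ with periodic resets \cite{shamir99} and $O(s\sqrt n\log n)$ with rescaling \cite{rfd}.
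Our starting point is Mattern's analysis of exponential smoothing for $N=2$ \cite{esp}.
His bounds have leading term $\frac{2\pi}{\sqrt6}s\sqrt n$ if $n$ is known and $\frac{2\pi}{\sqrt3}s\sqrt n$ otherwise.
He adds up a worst-case bound for a single segment and asks whether this worst case can recur in consecutive segments.
He also asks for an analysis of larger alphabets, and for bounds that reward similar neighboring segments.

The closest later work is \cite{gps}, where Mattern answers the last two questions for smoothing with a uniform share, at the cost of a logarithmic factor.
Even when tuned to $V$, his Theorem~4.5 gives $O(\sqrt{N(1+V)n\log(Nn)})$.
Exponential smoothing is also a special case of Soft-Bayes, for which Orseau, Lattimore and Legg \cite{softbayes} prove the bound $2\sqrt{nN\ln N}+\ln N$ for $s=1$ and give a tracking variant.
The Krichevsky--Trofimov (KT) estimator \cite{kt} with discounted or windowed counts was studied experimentally and in expectation in \cite{actw,sunehag}.

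In online learning, discounting is known to give bounds of order $\sqrt{Vn}$ for curved losses with bounded gradients \cite{yuan}, and related bounds for regression \cite{jacobsen,xie}.
Code length has unbounded gradients.
Zhang, Wang, Zhao and Jamieson \cite{udp} handle this in the more general setting of portfolio selection.
They show that a dependence $\sqrt{Vn}$ is unavoidable there, and nearly attain it with a fixed-share mixture.
Against a PWS with few segments, mixtures achieve far less redundancy than smoothing does \cite{willems96,shamir99,ptw,luhazan}, but these methods run a number of estimators that grows with $n$.

\paragraph{Our Contribution.}
We show that the redundancy of smoothing consists of a cost of forgetting, paid once per sequence, and a cost of adaptation, paid once per segment.
Theorem~\ref{thm:seg} proves this for every alphabet, and replaces $O(s\sqrt n)$ by $O(\sqrt{Nsn})$ when the rate is tuned to $s$.
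Theorem~\ref{thm:var} bounds the cost of adaptation by the variation, with no logarithmic factor, and shows that a suitable uniform share halves the cost of forgetting.
Section~\ref{sec:choice} evaluates these bounds for specific rates.

Section~\ref{sec:tight} gives matching lower bounds.
The one for segments holds for every rate sequence.
It also shows that tuning is necessary: rates with redundancy $O(\sqrt n)$ for one segment have redundancy $\Omega(s\sqrt n)$ for $s$ segments.
The table lists the leading terms, and the precise conditions are in the statements cited.

\begin{center}\small
\renewcommand\arraystretch{1.35}
\begin{tabular}{llll}
\hline
Competitor & Share & Redundancy & Optimality\\
\hline
$s$ segments & no & $\frac{2\pi}{\sqrt6}\sqrt{(N-1)(s-1)n}$ & among all rate sequences (Thm.~\ref{thm:low})\\
$s$ segments & yes & $\frac{\pi}{\sqrt3}\sqrt{(N-1)sn}$ & among fixed rates and shares (Prop.~\ref{prp:share})\\
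variation $V$, $N=2$ & no & $\frac{2\pi}{\sqrt6}\sqrt{Vn}$ & among all rate sequences (Prop.~\ref{prp:var})\\
variation $V$, $N\geq3$ & no & $2\sqrt{e(N-1)Vn}$ & among fixed rates (Prop.~\ref{prp:var})\\
variation $V$ & yes & $\leq\sqrt{2e(N-1)Vn}$ & within a factor $e$, all models (Prop.~\ref{prp:all})\\
\hline
\end{tabular}
\end{center}

\section{Preliminaries}

\paragraph{Sequences and Distributions.}
The alphabet is $\{1,\dots,N\}$ with $N\geq2$, and $x_{i:j}$ stands for $x_i\dots x_j$.
We write $\delta_x$ for the point mass at $x$ and $D(p\|q)=\sum_y p(y)\ln\frac{p(y)}{q(y)}$ for relative entropy.
We put $0\ln0=0$, $z_+=\max\{z,0\}$ and $\ln_+z=(\ln z)_+$.
The constant
\[
\zeta:=\frac{\pi^2}6=\int_0^\infty\ln\frac1{1-e^{-\tau}}\dd\tau=\int_0^1\frac1z\ln\frac1{1-z}\dd z
\]
occurs throughout. The first integrand is decreasing, so, as in \cite[Lemma~4.1]{esp},
\begin{equation}\label{eq:logsum}
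\sum_{i\geq1}\ln\frac1{1-e^{-i\eta}}\leq\frac\zeta\eta\qquad\text{for }\eta>0.
\end{equation}

\paragraph{Code Length and Competitors.}
A model $\mdl$ predicts a distribution for $x_t$ from $x_{1:t-1}$.
Its code length $\ell(x_{1:n};\mdl)$ is the sum of the negative natural logarithms of the probabilities given to $x_1,\dots,x_n$.
A competitor is a sequence $u_{1:n}$ of distributions, with code length $\ell(x_{1:n};u)=\sum_t\ln\frac1{u_t(x_t)}$.
Its segments are the maximal intervals on which it is constant, and its variation is $\frac12\sum_{t<n}\|u_{t+1}-u_t\|_1$.
The least code length of a constant competitor is the empirical entropy $h(x_{1:n})$, attained by the empirical distribution.

For a given model and length $n$, let $R_s$ be the supremum of $\ell(x_{1:n};\mdl)-\ell(x_{1:n};u)$ over all inputs and all competitors with at most $s$ segments.
Define $\Rvar_V$ in the same way for variation at most $V$.

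\paragraph{Smoothing.}
The first model below is that of \cite{esp}, extended to $N$ letters.

\begin{dfn}
Given rates $\alpha_1,\alpha_2,\ldots\in(0,1)$ and a positive distribution $p_0$, let
\begin{equation}\label{eq:update}
p_t=\alpha_tp_{t-1}+(1-\alpha_t)\delta_{x_t}.
\end{equation}
In step $t$, model $\esp$ predicts $p_{t-1}$.
Smoothing with share $\gamma_t\in[0,1]$ gives letter $y$ probability $(1-\gamma_t)p_{t-1}(y)+\gamma_t/N$.
Model $\dkt$ is the case in which this probability is
\[
\frac{k_t\,p_{t-1}(y)+1/2}{k_t+N/2},\qquad\text{where } k_t=\frac{\alpha_t}{1-\alpha_t}.
\]
\end{dfn}

\noindent
Thus $\dkt$ is a KT estimator with discounted counts, as in \cite{actw}.
For a fixed rate it is an instance of the model of \cite{gps}.
We use the abbreviations
\[
\eta_t=\ln\frac1{\alpha_t},\quad \beta_t=\alpha_1\cdots\alpha_t,\quad B_t=\ln\frac1{\beta_t},\quad w_t=\frac1{1-\alpha_t},\quad \Delta=\sum_y\ln\frac1{Np_0(y)},
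\]
with $\beta_0=1$. For uniform $p_0$ we have $\Delta=0$.
Lower-order terms are collected in $\Lambda=2N\ln(e(1+n/N))$, which is $o(\sqrt{Nn})$ if $N=o(n)$.

\begin{asm}\label{asm}
The rates satisfy $w_{t+1}\leq w_t+1$ for all $t\geq1$.
\end{asm}

\noindent
Equivalently, $\alpha_{t+1}(1-\alpha_t)\leq1-\alpha_{t+1}$: an older letter never has more weight than a newer one.
Only Theorem~\ref{thm:seg} and Lemma~\ref{lem:ahead} make this assumption.

\section{Redundancy Analysis}

\paragraph{First Main Result.}
We begin by comparing $\esp$ to the best PWS on a given partition.

\begin{thm}\label{thm:seg}
Under Assumption~\ref{asm}, every input $x_{1:n}$ and every partition $\cS$ of $(0,n]$ into integer intervals satisfy
\begin{equation}\label{eq:seg}
\ell(x_{1:n};\esp)-\sum_{(a,b]\in\cS}h(x_{a+1:b})
\leq(N-1)\ln\frac1{\beta_n}+\Delta+\sum_{(a,b]\in\cS}\ \sum_{a<t\leq b}\ln\frac1{1-\beta_t/\beta_a}.
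\end{equation}
\end{thm}

\noindent
The binary bound in \cite[Theorem~3.3]{esp} has essentially the same double sum, but it charges $\ln(1/\beta_{n-1})$ to every segment.
In \eqref{eq:seg} this charge does not depend on the number of segments, which is what turns $s\sqrt n$ into $\sqrt{sn}$.

Some regularity of the rates is needed.
Let $N=2$, let $p_0$ be uniform and put $\eps=n^{-1/2}$.
Take $\alpha_t=1-3\eps$ and $x_t=1$ for even $t$, and $\alpha_t=1-\eps$ and $x_t=2$ for odd $t$.
An odd and an even step together map $p(1)$ to $(1-3\eps)(1-\eps)p(1)+3\eps$.
So $p_t(1)=\frac34+o(1)$ for all but $o(n)$ steps, and the redundancy for one segment is $(\frac12+o(1))\,n\ln\frac43$.
The right side of \eqref{eq:seg} is $O(\sqrt n)$ by \eqref{eq:logsum}, and so are the bounds of Theorems~3.1 and~3.3 in \cite{esp}.
Their hypothesis $\alpha_t>\frac12$ is therefore not sufficient.
The three rate sequences actually used in \cite{esp} are nondecreasing, and Theorem~\ref{thm:var} below covers them.

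The proof compares $\esp$ to an estimator that sees each letter before coding it.
The first lemma computes the gap exactly.
The telescoping sum in it appears, within inequalities, in \cite{softbayes,gps}.

\begin{lem}\label{lem:identity}
For arbitrary rates,
\[
\ell(x_{1:n};\esp)=\sum_{t=1}^n\ln\frac1{p_t(x_t)}+(N-1)B_n+\sum_y\ln\frac{p_n(y)}{p_0(y)},
\]
and the last sum is at most $\Delta$.
\end{lem}
\begin{proof}
Step $t$ multiplies the probability of each letter other than $x_t$ by $\alpha_t$. Hence
\[
\sum_y\ln\frac{p_t(y)}{p_{t-1}(y)}=\ln\frac{p_t(x_t)}{p_{t-1}(x_t)}-(N-1)\eta_t .
\]
Summing over $t$ gives the identity. By concavity, $\sum_y\ln p_n(y)\leq N\ln\frac1N$.
\end{proof}

\noindent
The second lemma is a discounted form of the be-the-leader argument \cite{kv}.

\begin{lem}\label{lem:ahead}
Under Assumption~\ref{asm}, every interval $(a,b]$ satisfies
\[
\sum_{a<t\leq b}\ln\frac1{p_t(x_t)}\leq h(x_{a+1:b})+\sum_{a<t\leq b}\ln\frac1{1-\beta_t/\beta_a}.
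\]
\end{lem}
\begin{proof}
Let $u$ be the empirical distribution of $x_{a+1:b}$ and let $m_t=1-\beta_t/\beta_a$.
For $t>a$ we can write $p_t=(1-m_t)p_a+m_tq_t$, where the distribution $q_t$ is supported on the letters of $x_{a+1:t}$.
Set $q_a=u$, $v_a=0$ and $v_t=w_tm_t$.
By \eqref{eq:update} we have $m_tq_t=\alpha_tm_{t-1}q_{t-1}+(1-\alpha_t)\delta_{x_t}$. Multiplying by $w_t$ gives
\[
v_tq_t=(v_t-1)q_{t-1}+\delta_{x_t},\qquad 0\leq v_t-1=(w_t-1)m_{t-1}\leq v_{t-1},
\]
where the last inequality is Assumption~\ref{asm}. Since $D(q_{t-1}\|q_t)\geq0$, we obtain
\[
v_tD(q_t\|u)=(v_t-1)\sum_yq_{t-1}(y)\ln\frac{q_t(y)}{u(y)}+\ln\frac{q_t(x_t)}{u(x_t)}
\leq v_{t-1}D(q_{t-1}\|u)+\ln\frac{q_t(x_t)}{u(x_t)}.
\]
Summation yields $\sum_{a<t\leq b}\ln\frac{q_t(x_t)}{u(x_t)}\geq v_bD(q_b\|u)\geq0$.
The claim follows from $p_t(x_t)\geq m_tq_t(x_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seg}]
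Apply Lemma~\ref{lem:identity} to the whole input, and then Lemma~\ref{lem:ahead} to each interval of $\cS$.
\end{proof}

\paragraph{Second Main Result.}
Next we charge each change of the competitor by its size, and we include the share. Define
\[
c_2=\zeta\qquad\text{and}\qquad c_N=e\quad\text{for }N\geq3 .
\]

\begin{thm}\label{thm:var}
Let $\alpha_1\leq\alpha_2\leq\cdots$.
Let $u_{1:n}$ have at most $s$ segments and variation at most $V$, and put $\Gamma=\min\{\zeta s,\ c_N(V+2)\}$.
Then every input satisfies
\begin{align}
\ell(x_{1:n};\esp)-\ell(x_{1:n};u)&\leq(N-1)B_n+\frac\Gamma{\eta_n}+\Delta,\label{eq:varesp}\\
\ell(x_{1:n};\dkt)-\ell(x_{1:n};u)&\leq\frac{N-1}2B_n+\frac\Gamma{\eta_n}.\label{eq:vardkt}
\end{align}
\end{thm}

\noindent
For a fixed rate $e^{-\eta}$ and share of order $1/n$, the corresponding terms in \cite[Theorem~4.5]{gps} are $NB_n$ and $(1+2V)\ln(Nn)/\eta$.
Bound \eqref{eq:vardkt} more than halves the first and removes the logarithm from the second.
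The jump from $c_2$ to $c_3$ is real.
With three letters a competitor can move mass between two rare letters, and per unit of mass this is harder to follow than a complete switch (Proposition~\ref{prp:var}).

For the proof we run the update in continuous time.
Step $t$ occupies the interval $[B_{t-1},B_t]$, on which we set
\[
P_\tau=\delta_{x_t}+e^{-(\tau-B_{t-1})}(p_{t-1}-\delta_{x_t}).
\]
Thus $P_{B_t}=p_t$, and $\dot P=\delta_{x_t}-P$ during step $t$.
We may assume $u_t(x_t)>0$ for all $t$, since otherwise there is nothing to prove. Put
\[
d_t=\int_{B_{t-1}}^{B_t}\ln\frac{u_t(x_t)}{P_\tau(x_t)}\dd\tau .
\]
Lemmas~\ref{lem:cseg}, \ref{lem:ce} and~\ref{lem:cbin} show that $\sum_td_t\leq\Gamma$, for arbitrary rates and arbitrary positive $p_0$.
In their proofs, $x$ is the letter of the current step.

\begin{lem}\label{lem:cseg}
We have $\sum_td_t\leq\zeta s$.
\end{lem}
\begin{proof}
It suffices to treat one segment, with distribution $u$, starting at time $0$.
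The vector $Y=P_\tau-e^{-\tau}P_0$ is nonnegative, has mass $m=1-e^{-\tau}$ and satisfies $\dot Y=\delta_x-Y$.
The function $E=mD(Y/m\,\|\,u)$ is nonnegative and continuous, and tends to $0$ as $\tau\to0$.
In the interior of a step every coordinate of $Y$ is either positive or identically zero, and $\sum_y\dot Y(y)=\dot m$. Hence
\[
\dot E=\sum_y\dot Y(y)\ln\frac{Y(y)}{m\,u(y)}=\ln\frac{Y(x)}{m\,u(x)}-E\leq\ln\frac{P(x)}{m\,u(x)} .
\]
So $\ln\frac{u(x)}{P(x)}\leq\ln\frac1m-\dot E$, and the integral over the segment is at most $\zeta$.
\end{proof}

\begin{lem}\label{lem:ce}
We have $\sum_td_t\leq eV+2$.
\end{lem}
\begin{proof}
We use a truncated relative entropy. For numbers $p>0$ and $u\geq0$ let
\[
\phi(p,u)=\begin{cases}p\ln(p/u)-p+u,&\text{if }p\leq eu,\\ p-(e-1)u,&\text{if }p\geq eu.\end{cases}
\]
Its partial derivatives are $\phi_p=\min\{1,\ln(p/u)\}$ and $\phi_u=1-\min\{e,p/u\}$. It follows that
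\[
0\leq\phi\leq|p-u|,\qquad p\,\phi_p\geq p-u,\qquad 1-e\leq\phi_u\leq1 .
\]
Let $\Phi(P,u)=\sum_y\phi(P(y),u(y))$, so that $0\leq\Phi\leq2$. During a step with competitor $u$,
\[
\dot\Phi=\phi_p(P(x),u(x))-\sum_yP(y)\,\phi_p(P(y),u(y))\leq\ln\frac{P(x)}{u(x)}-\sum_y(P(y)-u(y))=\ln\frac{P(x)}{u(x)} .
\]
Hence $d_t\leq\Phi(p_{t-1},u_t)-\Phi(p_t,u_t)$.
If the competitor moves mass $v$ between two steps, its increasing coordinates raise $\Phi$ by at most $v$ and its decreasing coordinates by at most $(e-1)v$.
Summing over $t$ completes the proof.
\end{proof}

\noindent
For two letters we argue differently, and first need an inequality. For $0<z<1$ let
\[
f_z(u)=\frac1{1-z}\ln\frac uz,\qquad g_z(u)=\frac1z\ln\frac{1-z}{1-u}.
\]
Both functions increase in $u$. Moreover $f_z\leq g_z$, because $z(1-z)(g_z(u)-f_z(u))$ is the relative entropy of $(z,1-z)$ to $(u,1-u)$.

\begin{lem}\label{lem:cycle}
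For $0\leq v<u\leq1$ we have $G(u,v):=\int_0^1(f_z(u)-g_z(v))_+\dd z\leq2\zeta(u-v)$.
\end{lem}
\begin{proof}
We show that $G$ is convex in $u$. Suppose first that $v=1-e^{-b}>0$.
The substitution $z=1-e^{-t}$ gives
\[
G(u,v)=\int_0^\infty(\ln u-\rho(t))_+\dd t,\quad\text{where}\quad
\rho(t)=\ln(1-e^{-t})-\frac{t-b}{e^t-1},\quad \rho'(t)=\frac{t-b}{4\sinh^2(t/2)} .
\]
So $\rho$ decreases from $+\infty$ to $\rho(b)=\ln v$ and then increases towards $0$.
For $v<w<1$ the set $\{\rho<\ln w\}$ is an interval $(t_1,t_2)$ that contains $b$.
If $T(w)$ is its length, then $G(u,v)=\int_v^u\frac{T(w)}w\dd w$. Using $2\sinh(t/2)\geq t$, we get
\[
wT'(w)=\frac1{\rho'(t_2)}+\frac1{|\rho'(t_1)|}\geq\frac{t_2^2}{t_2-b}\geq t_2\geq T(w).
\]
Therefore $T(w)/w$ is nondecreasing, and
\begin{equation}\label{eq:chord}
G(u,v)\leq\frac{u-v}{1-v}\,G(1,v).
\end{equation}
By monotone convergence, \eqref{eq:chord} also holds for $v=0$.
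Replacing $z$ by $1-z$ shows $G(1,v)=G(1-v,0)$, which is at most $(1-v)G(1,0)$ by \eqref{eq:chord}.
Finally, $f_z(1)$ and $-g_z(0)$ are positive and each has integral $\zeta$, so $G(1,0)=2\zeta$.
\end{proof}

\begin{lem}\label{lem:cbin}
If $N=2$, then $\sum_td_t\leq\zeta(V+2)$.
\end{lem}
\begin{proof}
Identify each distribution with the probability of letter $1$.
Substituting $z=P_\tau$ gives
\[
d_t=\int_{p_{t-1}}^{p_t}f_z(u_t)\dd z\quad\text{if }x_t=1,\qquad
d_t=-\int_{p_t}^{p_{t-1}}g_z(u_t)\dd z\quad\text{if }x_t=2 .
\]
We collect these contributions level by level.
For $z\notin\{p_0,\dots,p_n\}$, the steps that cross $z$ alternate in direction.
Pair the first with the second, the third with the fourth, and so on.

\block{Unpaired crossings.}
A crossing is left over only if $z$ lies between $p_0$ and $p_n$, and its direction is then that from $p_0$ to $p_n$.
So either each of these crossings contributes at most $f_z(1)$, or each contributes at most $-g_z(0)$.
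Their total is at most $\zeta$.

\block{Paired crossings.}
Let $\mu$ be Lebesgue measure on $\{(z,\kappa):0<z<1,\ g_z(0)<\kappa<f_z(1)\}$.
To each point attach the interval $I(z,\kappa)=[g_z^{-1}(\kappa),f_z^{-1}(\kappa)]\subset(0,1)$, which is nonempty since $f_z\leq g_z$.
Consider a pair at level $z$, with competitor $u$ in its upward step and $v$ in its downward step.
It contributes at most $(f_z(u)-g_z(v))_+$, which is the length of $\{\kappa:I(z,\kappa)\subset(v,u)\}$.
In these terms Lemma~\ref{lem:cycle} says $\mu\{I\subset(v,u)\}\leq2\zeta(u-v)$.
An interval in an open set lies in one of its components, so
\begin{equation}\label{eq:open}
\mu\{I\subset U\}\leq2\zeta|U|\qquad\text{for every open }U\subset(0,1).
\end{equation}

Let $M(w)$ be the largest $j$ such that $u_1-w,\dots,u_n-w$ has a subsequence of $2j$ nonzero terms with alternating signs.
The sets $\{M\geq j\}$ are open.
For almost every $w$ the competitor crosses $w$ at least $2M(w)-1$ times, and the integral of the number of crossings is its variation.
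Hence $\int_0^1M\leq(V+1)/2$.

At a fixed level $z$ the pairs follow each other in time and all begin in the same direction.
So the number of pairs with $I(z,\kappa)\subset(v,u)$ is at most $M(w)$ for every $w\in I(z,\kappa)$.
By \eqref{eq:open}, all pairs together contribute at most
\[
\int\min_{w\in I}M(w)\dd\mu=\sum_{j\geq1}\mu\bigl\{I\subset\{M\geq j\}\bigr\}\leq2\zeta\int_0^1M(w)\dd w\leq\zeta(V+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Let $\bar\ell_t=\frac1{\eta_t}\int_{B_{t-1}}^{B_t}\ln\frac1{P_\tau(x_t)}\dd\tau$.
Lemmas~\ref{lem:cseg}, \ref{lem:ce} and~\ref{lem:cbin} apply to every suffix of the input, so $\sum_{t\geq j}d_t\leq\Gamma$ for all $j$.
The numbers $1/\eta_j$ are nondecreasing. With $1/\eta_0:=0$ we get
\begin{equation}\label{eq:abel}
\sum_t\bar\ell_t-\ell(x_{1:n};u)=\sum_t\frac{d_t}{\eta_t}=\sum_{j=1}^n\Bigl(\frac1{\eta_j}-\frac1{\eta_{j-1}}\Bigr)\sum_{t=j}^nd_t\leq\frac\Gamma{\eta_n}.
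\end{equation}

\block{Model $\esp$.}
During step $t$ we have $P_\tau(x_t)\leq p_t(x_t)$, so $\ln\frac1{p_t(x_t)}\leq\bar\ell_t$.
Lemma~\ref{lem:identity} and \eqref{eq:abel} give \eqref{eq:varesp}.

\block{Model $\dkt$.}
Fix $t$ and write $p=p_{t-1}(x_t)$, $k=k_t$ and $\eta=\eta_t=\ln(1+1/k)$.
Concavity of the logarithm and $\frac1{k+1}\leq\eta$ give
\begin{gather*}
\ln\Bigl(kp+\frac12\Bigr)\geq\int_0^1\ln(kp+\theta)\dd\theta,\qquad
\int_0^1\ln(k+\theta)\dd\theta\geq\ln(k+1)-\frac\eta2,\\
\ln\frac{k+N/2}{k+1}\leq\frac{N-2}2\,\eta .
\end{gather*}
Together these imply
\[
\ln\frac{k+N/2}{kp+1/2}\leq\frac{N-1}2\,\eta+\int_0^1\ln\frac{k+\theta}{kp+\theta}\dd\theta .
\]
For $0\leq\theta\leq1$ we have $1+\theta/k\geq e^{\theta\eta}$, and therefore
\[
\frac{kp+\theta}{k+\theta}=1-\frac{1-p}{1+\theta/k}\geq1-(1-p)e^{-\theta\eta}=P_{B_{t-1}+\theta\eta}(x_t).
\]
So letter $x_t$ costs at most $\frac{N-1}2\eta_t+\bar\ell_t$. Now \eqref{eq:abel} gives \eqref{eq:vardkt}.
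\end{proof}

\section{Choice of Smoothing Rate Sequence}\label{sec:choice}

In this section $p_0$ is uniform and $\Gamma$ is as in Theorem~\ref{thm:var}.

\paragraph{Fixed Smoothing Rate.}
If $\alpha_t=e^{-\eta}$ for all $t$, then $B_n=\eta n$, and it remains to balance two terms.

\begin{cor}\label{cor:fixed}
Against every competitor with at most $s$ segments and variation at most $V$,
\begin{enumerate}
\item[(a)] $\esp$ with $\eta=\sqrt{\Gamma/((N-1)n)}$ has redundancy at most $2\sqrt{(N-1)\Gamma n}$;
\item[(b)] $\dkt$ with $\eta=\sqrt{2\Gamma/((N-1)n)}$ has redundancy at most $\sqrt{2(N-1)\Gamma n}$.
\end{enumerate}
\end{cor}
\begin{proof}
Substitute into \eqref{eq:varesp} and \eqref{eq:vardkt}.
\end{proof}

\noindent
Either restriction on the competitor can be dropped by taking $s$ or $V$ large.
Thus $\dkt$ achieves $R_s\leq\frac\pi{\sqrt3}\sqrt{(N-1)sn}$ when tuned to $s$, and $\Rvar_V\leq\sqrt{2c_N(N-1)(V+2)n}$ when tuned to $V$.

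\paragraph{Varying Smoothing Rate.}
When $n$ is not known, we let the rate increase slowly, following \cite{esp}.

\begin{cor}\label{cor:varying}
Let $\theta>0$ and $\alpha_t=e^{-\theta/\sqrt t}$. For all $n$, $s$ and $V$ simultaneously, the redundancy is at most $(2(N-1)\theta+\Gamma/\theta)\sqrt n$ for $\esp$, and at most $((N-1)\theta+\Gamma/\theta)\sqrt n$ for $\dkt$.
\end{cor}
\begin{proof}
Use $B_n\leq2\theta\sqrt n$ and $\eta_n=\theta/\sqrt n$ in Theorem~\ref{thm:var}.
\end{proof}

\noindent
The best $\theta$ loses a factor $\sqrt2$ against Corollary~\ref{cor:fixed}.
There is a gain even without tuning to $s$.
For $N=2$ and $\theta=\pi/\sqrt{12}$, the constant chosen in \cite{esp}, model $\esp$ has $R_s\leq\frac\pi{\sqrt3}(s+1)\sqrt n$.
The leading term in \cite{esp} has $2s$ in place of $s+1$.

\paragraph{Count Smoothing.}
Start with count $1$ for each letter. In every step, multiply all counts by $\lambda=e^{-\eta}$ and add $1$ to the count of the observed letter.
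As noted in \cite{esp}, the relative counts follow \eqref{eq:update}.
Here $\alpha_t=1-1/w_t$, where $w_0=N$ and $w_t=\lambda w_{t-1}+1$.
With these rates the first segment is almost free.

\begin{cor}\label{cor:count}
If $0<\eta\leq1/N$, count smoothing satisfies $R_s\leq(N-1)\eta n+\zeta(s-1)/\eta+\Lambda$.
If $s\geq2$ and $4Ns\leq n$, the choice $\eta=\sqrt{\zeta(s-1)/((N-1)n)}$ gives
\[
R_s\leq\frac{2\pi}{\sqrt6}\sqrt{(N-1)(s-1)n}+\Lambda .
\]
\end{cor}
\begin{proof}
Assumption~\ref{asm} holds, and $w_t=N\lambda^t+\sum_{0\leq j<t}\lambda^j\leq N+t$.
From $\alpha_t=\lambda w_{t-1}/w_t$ we get $\beta_t=N\lambda^t/w_t$, so $B_n\leq\eta n+\ln(1+n/N)$.

Since $N(1-\lambda)\leq1$, the sequence $w_t$ is nondecreasing and $\beta_t/\beta_a\leq\lambda^{t-a}$.
By \eqref{eq:logsum}, every segment contributes at most $\zeta/\eta$ to \eqref{eq:seg}.
For the first segment we use instead
\[
\frac1{1-\beta_t}=1+\frac{N\lambda^t}{\sum_{0\leq j<t}\lambda^j}\leq1+\frac Nt,
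\]
which bounds its contribution by $\ln\binom{n+N}N\leq\Lambda/2$.
Theorem~\ref{thm:seg} now gives the first claim.
The stated choice of $\eta$ is admissible because $N^2\eta^2\leq2\zeta Ns/n\leq1$.
\end{proof}

\section{Tightness}\label{sec:tight}

We now construct inputs on which the bounds are attained asymptotically.
Limits are taken as $n\to\infty$, and all parameters may depend on $n$ unless $N$ is declared fixed.
A fixed rate or share is one that does not depend on $t$.
Fatou's lemma gives the following converse to \eqref{eq:logsum}: if $\theta\to0$, $0\leq q\to0$ and $\theta J\to\infty$, then
\begin{equation}\label{eq:fatou}
\sum_{1\leq i<J}\ln_+\frac1{q+1-e^{-i\theta}}\geq(1-o(1))\frac\zeta\theta .
\end{equation}

\paragraph{Arbitrary Smoothing Rates.}
The next theorem places no restriction on the rates, so it also covers rescaling counts at prescribed times.

\begin{thm}\label{thm:low}
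Let $s\geq2$ and $Ns=o(n)$. Consider $\esp$ with arbitrary rates and arbitrary $p_0$, and let $B=B_{n-N+1}$.
Then $R_1\geq(N-1)B-\Lambda$. If $R_s=o(n)$, then
\begin{equation}\label{eq:low}
R_s\geq(N-1)B+(1-o(1))\frac{\zeta(s-1)n}B-\Lambda .
\end{equation}
Consequently,
\begin{equation}\label{eq:minimax}
\inf_{\alpha_{1:n},\,p_0}R_s=(1+o(1))\,\frac{2\pi}{\sqrt6}\sqrt{(N-1)(s-1)n}.
\end{equation}
\end{thm}

\noindent
This settles the question in \cite{esp} about consecutive segments: the cost $\zeta/\eta$ of adaptation can recur at every boundary, while by Theorem~\ref{thm:seg} the cost $B_n$ of forgetting cannot.
It also shows that no rate sequence suits all $s$.
For fixed $N$, the bound $R_1=O(\sqrt n)$ forces $B=O(\sqrt n)$, and then $R_s=\Omega(s\sqrt n)$ whenever $2\leq s=o(\sqrt n)$.

\begin{proof}
Put $m=n-N+1$.
Given cut points $0=a_0<a_1<\dots<a_{r+1}=m$, fill the intervals $(a_k,a_{k+1}]$ alternately with runs of letter $1$ and letter $2$.
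Then append, in increasing order, the $N-1$ letters that differ from the letter of the last run.
The competitor cuts at $a_1,\dots,a_r$ and uses empirical distributions.
Only its last segment costs anything, namely at most $(N-1)\ln(en)$.

\block{Cost of forgetting.}
For $1\leq k\leq r+1$, the letter at position $a_k+1$ does not occur in the preceding run.
Its predicted probability $q_k$ is therefore at most $\beta_{a_k}/\beta_{a_{k-1}}$, and these letters cost at least $B$ in total.
Each letter $y\geq3$ is predicted with probability at most $\beta_mp_0(y)$.
By convexity, these letters cost at least $(N-2)B+(N-2)\ln(N-2)$.
Since $z\ln(en/z)$ increases on $(0,n]$,
\[
(N-1)\ln(en)-(N-2)\ln(N-2)\leq2N\ln(en/N)\leq\Lambda .
\]
So the letters considered so far cost at least $(N-1)B-\Lambda$ more than the competitor's whole code length.
Taking $r=0$ proves the bound on $R_1$.

\block{Cost of adaptation.}
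Let $r=s-1$. Fix $0<\eps<\frac13$, and put $J=\lfloor\eps m/r\rfloor$ and $L=\lfloor(m-2J)/r\rfloor\geq J$.
Choose $\sigma$ uniformly from $\{0,\dots,L-1\}$ and set $a_k=J+(k-1)L+\sigma$ for $1\leq k\leq r$.
Every run has length at least $J$.
For $1\leq k\leq r$ and $1\leq i<J$, the letter at position $a_k+1+i$ is predicted with probability at most
\begin{equation}\label{eq:prob}
q_k+1-e^{-(B_{a_k+i}-B_{a_k})} .
\end{equation}
We average over $\sigma$ and over a uniform $k\in\{1,\dots,r\}$.

Throughout the run that ends at $a_k$, the letter of the next run has probability at least $q_k$.
So that run costs at least $Jq_k$.
All runs together cost at most $R_s$, as we see by extending the last run to position $n$.
Hence the mean of $q_k$ is at most $q:=R_s/(rJ)$.
Next, $a_k$ is uniform on $rL$ consecutive integers, and each $\eta_t$ with $t\leq m$ occurs in at most $i$ of the differences $B_{a+i}-B_a$.
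Hence the mean of $B_{a_k+i}-B_{a_k}$ is at most $i\theta$, where $\theta:=B/(rL)$.

By concavity, the mean of \eqref{eq:prob} is at most $q+1-e^{-i\theta}$.
Code lengths are nonnegative and convex in the probability, and these positions were not counted before. Thus
\begin{equation}\label{eq:finite}
R_s\geq(N-1)B-\Lambda+r\sum_{1\leq i<J}\ln_+\frac1{q+1-e^{-i\theta}} .
\end{equation}

\block{Passing to the limit.}
Assume $R_s=o(n)$. We have $J\to\infty$ and $rJ\sim\eps n$, so $q\to0$.
For large $n$ we have $rL\geq(1-3\eps)n$. Since $\Lambda=o(n)$, inequality \eqref{eq:finite} gives $B=o(n)$, so $\theta\to0$.
If $\theta J$ were bounded along a subsequence, all summands in \eqref{eq:finite} would be bounded away from $0$ there, giving $R_s=\Omega(n)$.
So $\theta J\to\infty$, and by \eqref{eq:fatou} the last term of \eqref{eq:finite} is at least $(1-o(1))(1-3\eps)\zeta rn/B$.
As $\eps$ is arbitrary, \eqref{eq:low} follows.

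Corollary~\ref{cor:count} gives the upper bound in \eqref{eq:minimax}, which is $o(n)$.
So \eqref{eq:low} applies to instances that approach the infimum, and minimizing it over $B$ gives the lower bound.
\end{proof}

\paragraph{Smoothing with a Share.}
For many segments, no other fixed share improves on that of $\dkt$.

\begin{prp}\label{prp:share}
Fix $N$, and let $s\to\infty$ with $s=o(n)$.
The infimum of $R_s$ over all fixed rates $\alpha=e^{-\eta}$, fixed shares $\gamma$ and all $p_0$ is $(1+o(1))\frac\pi{\sqrt3}\sqrt{(N-1)sn}$.
\end{prp}
\begin{proof}
Corollary~\ref{cor:fixed} gives the upper bound, so we may assume $R_s=o(n)$.
A constant input costs at least $\gamma n/2$, hence $\gamma\to0$.

Consider the cyclic string $12\dots N12\dots$ of length $m$, read from any state.
By \eqref{eq:update}, before the share is added its $j$-th letter has probability at most $\sigma+\alpha^{j-1}$, where $1/\sigma=\sum_{0\leq i<N}e^{i\eta}$.
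Using $-\ln z\geq1-z$, the redundancy of the string against the uniform distribution is at least
\begin{equation}\label{eq:cyclic}
m(1-\gamma)(1-N\sigma)-\frac N{1-\alpha}.
\end{equation}
With $m=n$ this forces $\eta\to0$, and then $1-N\sigma\sim(N-1)\eta/2$.

Next take $s$ runs of length $\lfloor n/s\rfloor$, each repeating a letter that is least likely at its start.
Every letter in them costs at least $\frac12e^{-\eta n/s}$, so $\eta n/s\to\infty$.
We can therefore choose $J$ with $\eta J\to\infty$ and $sJ=o(n)$.

Now take $s-1$ alternating runs of length $J$, followed by the cyclic string.
In every run but the first, the letter at offset $i$ has probability at most $\gamma+\alpha^J+1-e^{-i\eta}$.
By \eqref{eq:fatou}, \eqref{eq:cyclic} and $s\to\infty$,
\[
R_s\geq(1-o(1))\Bigl(\frac{\zeta s}\eta+\frac{N-1}2\eta n\Bigr)\geq(1-o(1))\sqrt{2\zeta(N-1)sn}.\qedhere
\]
\end{proof}

\paragraph{Bounded Variation.}
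Both values of $c_N$ are optimal.

\begin{prp}\label{prp:var}
Fix $N$, and let $V\to\infty$ with $V=o(n)$.
The infimum of $\Rvar_V$ over all $\esp$ with a fixed rate is $(2+o(1))\sqrt{c_N(N-1)Vn}$.
For $N=2$ the same holds over all rate sequences.
\end{prp}
\begin{proof}
Corollary~\ref{cor:fixed} gives the upper bound.
A competitor with $\lfloor V\rfloor+1$ segments has variation at most $V$, so Theorem~\ref{thm:low} settles $N=2$.
For $N\geq3$ we may assume $\Rvar_V=O(\sqrt{Vn})$, and then \eqref{eq:low} forces $\eta=\Theta(\sqrt{V/n})$.
In particular $\eta\to0$ and $V/\eta=o(n)$.

Fix a small $v>0$ and let $n$ be so large that $\eta\leq v^2$.
Below, $\eps_v$ denotes quantities that depend only on $v$ and tend to $0$ with $v$.
For $y\in\{2,3\}$ let $u^y=(1-v)\delta_1+v\delta_y$.
We draw the letters independently.
The mean $\bar p_t$ of $p_t$ follows \eqref{eq:update} with $\delta_{x_t}$ replaced by the law of $x_t$.
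By Jensen's inequality, replacing $p_{t-1}$ by $\bar p_{t-1}$ does not increase the expected code length.

A \emph{round} starts with competitor $u^y$ and with $\|\bar p-u^y\|_\infty\leq v^2$.
Let $y'$ be the other letter of $\{2,3\}$.

\block{Phase 1.}
Emit $\lfloor(e-1)v/\eta\rfloor$ copies of $y$.
After $i$ copies we have $\bar p(y)\leq v+v^2+i\eta$.
The expected redundancy is at least $\frac v\eta(\int_1^e\ln\frac1z\dd z-\eps_v)=\frac v\eta(-1-\eps_v)$.

\block{Phase 2.}
Change the competitor to $u^{y'}$ and emit $\lfloor v/\eta\rfloor$ copies of $y'$.
After $i$ copies we have $\bar p(y')\leq v^2+i\eta$.
The expected redundancy is at least $\frac v\eta(\int_0^1\ln\frac1z\dd z-\eps_v)=\frac v\eta(1-\eps_v)$.
At the end of this phase, $\bar p(y)=ev+O(v^2)$.

\block{Phase 3.}
Draw $\lceil2\ln(1/v)/\eta\rceil$ letters from $u^{y'}$.
Since $u^{y'}(y)=0$, each has expected redundancy at least $D(u^{y'}\|\bar p)\geq-\ln(1-\bar p(y))\geq\bar p(y)$.
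Each step multiplies $\bar p(y)$ by $e^{-\eta}$, so the sum is at least $\frac v\eta(e-\eps_v)$.
Afterwards $\|\bar p-u^{y'}\|_\infty\leq v^2$, whatever the state before this phase was.

\smallskip
A round thus has variation $v$ and expected redundancy at least $(e-\eps_v)v/\eta$.
Begin with a single Phase~3, whose expected redundancy is nonnegative, and continue with $\lfloor(V-1)/v\rfloor$ rounds.
For fixed $v$ this takes $O(V/\eta)=o(n)$ letters.
Fill the rest of the input with a run of letter $1$ followed by $2,\dots,N$, on which the competitor uses the empirical distribution.
This adds variation at most $1$ and redundancy at least $(1-o(1))(N-1)\eta n-(N-1)\ln(en)$. Altogether,
\[
\Rvar_V\geq(1-o(1))\Bigl((N-1)\eta n+\frac{(e-\eps_v)V}\eta\Bigr)\geq(2-o(1))\sqrt{(e-\eps_v)(N-1)Vn}.
\]
Letting $v\to0$ completes the proof.
\end{proof}

\paragraph{Arbitrary Models.}
Against competitors of bounded variation, more elaborate models gain only a constant factor.
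That $\sqrt{Vn}$ is unavoidable for portfolios is shown in \cite{udp}.
A short counting argument gives the version for letters that we need.

\begin{prp}\label{prp:all}
If $V\geq1$ and $NV=o(n)$, every model has $\Rvar_V\geq(1-o(1))\sqrt{2(N-1)Vn/e}$.
Hence $\dkt$, tuned to $V$, is optimal among all models up to a factor $(e+o(1))\sqrt{1+2/V}$.
\end{prp}
\begin{proof}
Let $K=\lceil\sqrt{(N-1)Vn/(2e)}\rceil$, so that $V=o(K)$ and $K=o(n)$.
There are $\binom nK(N-1)^K$ inputs with exactly $K$ letters other than $1$.
By Stirling's formula, one of them has code length at least $K\ln\frac{e(N-1)n}K-o(K)$.
For this input take $u_t=(1-v)\delta_1+v\delta_{x_t}$ with $v=V/(2K)$.
This competitor has variation at most $V$ and code length $K\ln(2K/V)$.
The redundancy is at least $K\ln\frac{e(N-1)Vn}{2K^2}-o(K)=(2-o(1))K$.
The second claim follows from Corollary~\ref{cor:fixed} and $c_N\leq e$.
\end{proof}

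\section{Conclusion}

With a fixed rate $e^{-\eta}$, exponential smoothing pays $(N-1)\eta$ per letter for forgetting, or half as much with the KT share.
For adaptation it pays $\pi^2/(6\eta)$ per segment, or $c_N/\eta$ per unit of variation.
These constants are sharp.
They determine the best worst-case redundancy that any rate sequence can have against a PWS.
They also show that $O(N)$ operations per letter suffice for the minimax order against competitors of bounded variation.

The optimal bounds require a rate tuned to $s$ or $V$, and for segments Theorem~\ref{thm:low} shows that rates chosen in advance cannot avoid this.
Our lower bounds for smoothing do not cover rates that depend on the input.
We also leave open whether varying rates or shares can improve the constants in Proposition~\ref{prp:share} and, for $N\geq3$, in Proposition~\ref{prp:var}.

\end{document}
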